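# Non-stochastic Continuous Time Associative Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the continuous time associative bandit problem in a non-stochastic environment. The decision maker sees side information from a finite set $\mathcal X$, selects one of $K$ options, and is then occupied for a random time. During this time, reward accrues at a rate that an adversary has fixed as an arbitrary function of calendar time. Every decision shifts all later decision times, and the shift may never be forgotten. We give an algorithm whose regret at time $T$ against the best stationary policy is $\tilde O(\sqrt{K|\mathcal X|T})$, the same rate as when every decision takes one unit of time. The bound holds uniformly over all unknown distributions of bounded durations with means bounded away from zero. It needs no mixing, density or lattice assumption. For every choice of these distributions, it is optimal in $K$, $|\mathcal X|$ and $T$ up to logarithmic factors. The algorithm's updates nearly preserve volume, and an entropy argument shows that this limits how far the rewards can bias the times at which it acts.

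## 1 Introduction

A bandit can be played well without any statistical assumption on its rewards [Auer *et al.*, 2002], provided that time is counted in decisions. György *et al.* [2007] introduced the continuous time associative bandit problem, in which each decision is preceded by side information and occupies a random stretch of time. They obtained nearly logarithmic regret in stationary stochastic environments and proposed the non-stochastic case for further research. We determine its minimax regret, up to logarithmic factors, when the rewards vary arbitrarily with calendar time.

Their example of a computer center shows why this case matters. Tasks are processed back to back, each by one of several algorithms. The mix of tasks and the running times are properties of the workload and the hardware, and can reasonably be modeled as random. What a minute of computing earns depends on prices and demand. These follow the clock and may obey no model. The center would like to earn as much as the best fixed rule for assigning algorithms to tasks would have earned over the same period.

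The difficulty is that the decision maker's choices determine when it gets to choose. Suppose that two options last $1$ and $1/\sqrt2$ units. After using the second option once, the decision maker never again shares a decision time with the policy that always uses the first. There is also a feedback loop: rewards influence choices, choices move the decision times, and the decision times determine which rewards are seen. Importance weighting corrects for the choice of option, but it does not correct for the choice of time.

Later work on rate maximization has largely assumed independent, identically distributed tasks [Cayci *et al.*, 2019; Neely, 2021; Boursier *et al.*, 2021], as does the work on contextual bandits with budgets by Badanidiyuru *et al.* [2014]. Ying [2024] treats adversarial rewards in continuous time, but allows instantaneous switching. Mannor and Shimkin [2008] let an opponent influence the stage durations of a repeated game, and show that no-regret strategies then fail to exist in general.

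The closest positive results concern Markov decision problems with adversarial rewards and bandit feedback. With known transitions, Neu *et al.* [2014] obtain regret $\tilde O(\sqrt T)$ under uniform mixing and a lower bound on the stationary probabilities. Dai *et al.* [2022] obtain $\tilde O(T^{2/3})$ for a class of communicating problems, where that exponent is unavoidable [Dekel *et al.*, 2014]. Our problem is a finite Markov decision problem when the durations are multiples of a common unit. Even then, its transitions are unknown, and its size and mixing time can be arbitrarily large. We know of no earlier square-root bound for general durations, even without side information.

Our algorithm samples options using log-barrier weights [Foster *et al.*, 2016]. It updates them by following a differential equation, a device used for importance weights by Karampatziakis and Langford [2011]. We choose the equation so that the joint evolution of the weights and the clock nearly preserves volume. A related conservation law is known for learning in zero-sum games [Mertikopoulos *et al.*, 2018]. Since the state has only $K|\mathcal X|+1$ coordinates, its entropy can grow only logarithmically. Bounded entropy growth forces approximate shift invariance, a principle familiar from particle systems and random walks [Guo *et al.*, 1988; Benjamini *et al.*, 2015]. Here it takes the place of mixing. To obtain the optimal dependence on $K$, we adapt the bound of Maalouf *et al.* [2022] on the total sensitivity of sine functions.

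Section 2 gives the model and the algorithm, and Section 3 the tools for the analysis. Section 4 proves the regret bound and the matching lower bound, and shows that four natural enlargements of the model force linear regret. Section 5 concludes.

## 2 The algorithm

Let $\mathcal A=\{1,\dots,K\}$ with $K\ge2$, and put $d=K|\mathcal X|$. Side information has distribution $p$ on $\mathcal X$. For a pair $a=(x,i)\in\mathcal X\times\mathcal A$, write $p_a=p(x)$. Each pair has a distribution $\mu_a$ on a measurable space $\Omega$ of outcomes. An outcome $\omega$ has a duration $\delta(\omega)\in[0,1]$, and we assume only that

$$\mathbb E_{\mu_a}[\delta]\ge m>0\qquad\text{for all }a.$$

Before play, an adversary fixes a measurable reward rate $g:[0,\infty)\times\Omega\to[0,1]$. An outcome may record its pair, so the rate may depend on the side information and the option.

Let $\tau_1=0$. In trial $t$, the decision maker sees a fresh draw $x_t\sim p$ and selects $I_t\in\mathcal A$. A fresh outcome $\omega_t\sim\mu_{(x_t,I_t)}$ is then drawn. The trial lasts $\delta_t=\delta(\omega_t)$ and pays $r_t=r(\tau_t,\omega_t)$, where

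$$r(\tau,\omega)=\int_\tau^{\tau+\delta(\omega)}g(s,\omega)\,ds.$$

Only $r_t$ and $\delta_t$ are observed, at the end of the trial. The next trial starts at $\tau_{t+1}=\tau_t+\delta_t$; waiting and interruption are not allowed. The decision maker knows none of $p$, $\mu_a$, $m$ and $g$. Up to normalization, the model of György *et al.* is the case in which $g$ does not depend on $s$.

Let $V_T$ be the decision maker's expected reward accrued during $[0,T]$. Let $V_T^u$ be the same quantity for a stationary policy $u:\mathcal X\to\mathcal A$, run from time $0$ with its own decision times. The regret is

$$R_T=\max_u V_T^u-V_T.$$

We also define the outcome distribution, mean duration and instantaneous gain of $u$:

$$\mu^u=\sum_xp(x)\mu_{(x,u(x))},\qquad \delta^u=\mathbb E_{\mu^u}[\delta],\qquad \lambda^u(s)=\frac{\mathbb E_{\mu^u}[\delta(\omega)g(s,\omega)]}{\delta^u}.\tag{1}$$

The algorithm maintains a vector $y\in\mathbb R^d$. On seeing $x$, it selects option $i$ with probability

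$$w_a(y)=\frac1{\nu_x(y)-y_a},\qquad a=(x,i),$$

where $\nu_x(y)>\max_i y_{(x,i)}$ is the unique number for which these $K$ probabilities sum to one. The resulting outcome has distribution $\mu_y=\sum_ap_aw_a(y)\mu_a$. With $e_a$ the coordinate vector, let

$$v_a(y)=e_a/w_a(y).$$

To *move along* a vector field $v$ for a given time means to follow $\dot y=v(y)$ for that long. This is an internal computation and uses no calendar time.

Play is divided into stages with parameters $n=2,4,8,\dots$. Each stage starts afresh and uses

$$\ell=10\log_2n,\qquad h=n^{-3},\qquad L=4n^4,\qquad n_0=\lceil\sqrt{dn}\,\rceil,\qquad \eta=\ell^{-2}\sqrt{d/n}.$$

In its calculations, the algorithm rounds every observed duration up to a multiple of $h$. For $j=0,\dots,L-1$, put

$$\psi_j(\delta)=4\sin^2\!\big(\pi j\delta/(Lh)\big).$$

A stage opens with a *survey* of $n_0$ trials with uniformly random options. For each $a$ and $j$, list the values $\psi_j(\delta_t)$ over the survey trials with pair $a$. Delete the $\ell$ largest values, or all of them if there are fewer. Let $\kappa_{aj}$ be $K/(2n_0)$ times the sum of the rest. Define

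$$\kappa_j(y)=\sum_aw_a(y)\kappa_{aj},\qquad \sigma(\delta,y)=\max_j\frac{\psi_j(\delta)}{\kappa_j(y)},\qquad c(\delta,y)=\min\{1,\eta\sigma(\delta,y)\},$$

where $0/0=0$ and $z/0=\infty$ for $z>0$.

The algorithm then draws $y$ uniformly from $[0,1]^d$ and plays $n$ *rounds*, selecting options according to $w(y)$. A fair coin decides the type of each round.

* **Single round.** Play one trial, with pair $a$ and duration $\delta$. With probability $c(\delta,y)/2$, move along $v_a$ for time $10\eta$. Otherwise leave $y$ unchanged.
* **Double round.** Play two trials using the same $y$. Let their pairs, rewards and durations be $(a,r,\delta)$ and $(a',r',\delta')$. Draw a sign $\varepsilon\in\{-1,1\}$ with mean $r\delta'-r'\delta$. Move along $\varepsilon(v_a-v_{a'})$ for time $\eta$.

The double rounds do the learning. In a stationary environment, the mean of $r\delta'-r'\delta$ given $a$ is proportional to $\mathbb E_{\mu_a}[r]-\lambda\,\mathbb E_{\mu_a}[\delta]$, where $\lambda$ is the gain of the current policy. Thus we obtain relative values like those of György *et al.* without estimating a gain or enumerating policies.

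The single rounds supply a bonus. The quantity $\sigma(\delta,y)$ is large when a shift by $\delta$ disturbs a periodic pattern that the durations in current use leave nearly intact. An option with such a duration may be evaluated with a bias, and the bonus compensates for it.

## 3 Some useful lemmata

Throughout, $O(\cdot)$ hides only absolute constants. Let

$$\Phi(y)=\sum_x\nu_x(y)+\sum_a\log w_a(y).$$

**Lemma 1** *We have $1/w_a(y)\le K+2\|y\|_1$, and the following flows exist for all positive and negative times.*

*(i) Along $v_a$, every $\log w_b$ changes at rate at most $1$, the function $\Phi$ increases at rate $1$, and the measure $w_a(y)\,dy$ is preserved.*

*(ii) Along $v_a-v_{a'}$, every $\log w_b$ changes at rate at most $2$, the function $\Phi$ is constant, and the measure $w_a(y)w_{a'}(y)\,dy$ is preserved.*

**Proof.** For each $x$, some option has probability at least $1/K$, so $\nu_x\le K+\max_i y_{(x,i)}$. This gives the first bound. The fields are smooth and have linear growth, so their flows exist for all times.

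If $a$ and $b$ have different side information, then $\partial_aw_b=0$. If both have side information $x$, put $\Sigma_x=\sum_iw_{(x,i)}^2$. Implicit differentiation gives

$$\partial_a\nu_x=w_a^2/\Sigma_x,\qquad \partial_aw_b=w_b^2\big(\mathbb I(a=b)-w_a^2/\Sigma_x\big).$$

Hence $|\partial_aw_b|\le w_aw_b$ and $\partial_a\Phi=w_a$, which proves the claims about rates. Also $\partial_aw_b=\partial_bw_a$, so both

$$w_av_a=e_a\qquad\text{and}\qquad w_aw_{a'}(v_a-v_{a'})=w_{a'}e_a-w_ae_{a'}$$

have zero divergence. Liouville's theorem gives the invariant measures. □

Let $f:h\mathbb Z\to[0,\infty)$ have finite support, and write $|f|=\sum_\tau f(\tau)$. We think of $f(\tau)$ as the expected number of trials starting at $\tau$. For $\delta\in h\mathbb Z\cap[0,1]$ and real $s$, define

$$W_\delta f(s)=\sum_\tau f(\tau)\,\mathbb I(\tau\le s<\tau+\delta),$$

$$D_\delta f=\sum_\tau|f(\tau+\delta)-f(\tau)|,\qquad H_\delta f=\sum_\tau\Big(\sqrt{f(\tau+\delta)}-\sqrt{f(\tau)}\Big)^2.$$

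The next lemma says that if $f$ is nearly invariant under two shifts, then trials of those two lengths cover calendar time in nearly the same proportions.

**Lemma 2** *For $\delta,\delta'\in h\mathbb Z\cap[0,1]$ and $z\ge0$, with norms taken in $L^1(\mathbb R)$,*

$$\|W_\delta f(\cdot-z)-W_\delta f\|_1\le zD_\delta f,\tag{2}$$

$$\|\delta'W_\delta f-\delta W_{\delta'}f\|_1\le\tfrac12(D_\delta f+D_{\delta'}f),\tag{3}$$

$$D_\delta f\le2\sqrt{|f|\,H_\delta f}.\tag{4}$$

**Proof.** The step function $W_\delta f$ jumps by $f(\tau)-f(\tau-\delta)$ at $\tau$. Its total variation is therefore $D_\delta f$, which gives (2).

Integrating (2) over $z\in[0,\delta']$ shows that $\delta'W_\delta f$ is within $\frac12D_\delta f$ of the convolution $f*\mathbb I_{[0,\delta)}*\mathbb I_{[0,\delta')}$. This convolution is symmetric in $\delta$ and $\delta'$, so (3) follows. Inequality (4) is Cauchy–Schwarz. □

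**Lemma 3** *Let $Z_1,\dots,Z_{n+1}$ be a Markov chain with kernel $P$. Let $\Lambda$ be a $\sigma$-finite measure with $\Lambda P\le(1+\gamma)\Lambda$, and let $f_k$ be the density of $Z_k$ with respect to $\Lambda$. Suppose that $f_1\le1$, and that $\mathbb E[-\log\varphi(Z_{n+1})]\le B$ for some probability density $\varphi$. Then $F=f_1+\dots+f_n$ satisfies*

$$\iint\Big(\sqrt{F(z')}-\sqrt{F(z)}\Big)^2P(z,dz')\Lambda(dz)\le2(B+\gamma n)+4(1+\gamma).$$

**Proof.** Let $\|\cdot\|$ be the $L^2$ norm for the measure $P(z,dz')\Lambda(dz)$. The ratio $\rho_k=f_{k+1}(Z_{k+1})/f_k(Z_k)$ is almost surely positive and finite. Expanding the square gives

$$\Big\|\sqrt{f_{k+1}(z')}-\sqrt{f_k(z)}\Big\|^2\le\gamma+\mathbb E[2-2\sqrt{\rho_k}].$$

Since $2-2\sqrt\rho\le-\log\rho$ and $f_1\le1$,

$$\sum_{k=1}^n(2-2\sqrt{\rho_k})\le-\log f_{n+1}(Z_{n+1})\le-\log\varphi(Z_{n+1})+\frac{\varphi(Z_{n+1})}{f_{n+1}(Z_{n+1})}-1.$$

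The right side has expectation at most $B$. Put $F'=f_2+\dots+f_{n+1}$. The triangle inequality in $\mathbb R^n$, applied pointwise, now gives

$$\Big\|\sqrt{F'(z')}-\sqrt{F(z)}\Big\|^2\le B+\gamma n.$$

Finally,

$$\Big\|\sqrt{F'(z')}-\sqrt{F(z')}\Big\|^2\le(1+\gamma)\int|F'-F|\,d\Lambda\le2(1+\gamma).$$

Combining the last two bounds proves the lemma. □

For a block of consecutive trials, define its *shortfall* relative to $u$ by

$$S^u=\sum_{t\text{ in the block}}\ \int_{\tau_t}^{\tau_{t+1}}\big(\lambda^u(s)-g(s,\omega_t)\big)\,ds.$$

Each trial contributes at most $1$ in absolute value. We call an environment a *grid environment* if all durations are multiples of $h$. It suffices to analyze these.

**Lemma 4** *Consider a stage with $n\ge d$, or $n$ trials of policy $u$, started at a fixed time. Round the environment's durations up to multiples of $h$, keep $g$, and recompute $\lambda^u$. This changes $\mathbb E[S^u]$ by $O(1/m)$.*

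**Proof.** The block has at most $3n$ trials. The algorithm uses only rounded durations, and it uses rewards only to draw signs. Couple the two runs so that their coins, side information, options and outcomes agree until a sign differs.

Until then, the clocks differ by at most $3nh$, corresponding rewards by at most $6nh$, and the means of the signs by at most $12nh$. So the signs can be coupled to differ at some round with probability at most $6n^2h$. This event contributes at most $6n\cdot6n^2h=36$.

By (1), rounding changes $\lambda^u(s)$ by at most $h/m$. If no sign differs, the shortfalls therefore differ by at most $18n^2h+3nh+3nh/m$. □

**Lemma 5** *A block of $n$ trials of policy $u$, started at any fixed time, satisfies $|\mathbb E[S^u]|=O(\sqrt{n\ell}/m)$.*

**Proof.** By shifting $g$ and using Lemma 4, we may assume a grid environment and a start at time $0$. The clock is a random walk and preserves counting measure on $h\mathbb Z$. Apply Lemma 3 with $\gamma=0$ and with $\varphi$ uniform on the $L$ grid points of $[0,4n)$. We obtain $\mathbb E_{\mu^u}[H_\delta F]\le2\log L+4$.

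Let $\omega,\omega'\sim\mu^u$ be independent, with durations $\delta,\delta'$. By (1),

$$\delta^u\,\mathbb E[S^u]=\mathbb E\int g(s,\omega)\big(\delta W_{\delta'}F(s)-\delta'W_\delta F(s)\big)\,ds.$$

By (3), (4) and Jensen's inequality, this is at most $2\sqrt{n(2\log L+4)}$ in absolute value. □

For the algorithm, Lemma 3 will control shifts by the durations it currently uses. A competing policy may use other durations. The next lemma shows that the bonus covers these and is small on average. Its second part adapts the argument of Maalouf *et al.* [2022] to trimmed estimates.

**Lemma 6** *In a grid environment with $n\ge d$, the following hold with probability at least $1-32/n$ over the survey, simultaneously for all $y$.*

*(i) For every $\delta\in h\mathbb Z\cap[0,1]$ and every $f$ supported in $[0,3n]$,*

$$D_\delta f\le2c(\delta,y)|f|+\eta^{-1}\,\mathbb E_{\delta'\sim\mu_y}[H_{\delta'}f].$$

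*(ii) $\mathbb E_{\delta\sim\mu_y}[c(\delta,y)]\le\bar c$, where $\bar c=9\ell^3\sqrt{d/n}$.*

**Proof.** Let $N_{aj}(z)$ count the survey trials with pair $a$ and $\psi_j(\delta_t)>z$. It is binomial with mean $n_0p_a\mu_a(\psi_j>z)/K$. For a binomial variable $N$, Markov's inequality applied to $e^N$ and $e^{-N}$ shows that

$$\mathbb EN/2-\ell\le N\le2\,\mathbb EN+\ell$$

with probability at least $1-2e^{-\ell}$. There are at most $dL^2\le16n^9$ distinct counts, and $e^{-\ell}\le n^{-10}$. Hence these inequalities hold for all counts with probability at least $1-32/n$. Assume that they do.

The function

$$G_j(z)=\frac K{2n_0}\sum_aw_a(y)\,(N_{aj}(z)-\ell)_+$$

is nonincreasing, and its integral over $z>0$ is $\kappa_j(y)$. Put $\beta=4d\ell/n_0$. Since $\sum_aw_a=|\mathcal X|$, the bounds on the counts give

$$G_j(z)\le\mu_y(\psi_j>z)\le4G_j(z)+\beta.$$

Consequently,

$$\kappa_j(y)\le\mathbb E_{\mu_y}[\psi_j],\qquad \mu_y(\psi_j>z)\le4\kappa_j(y)/z+\beta\quad(z>0).\tag{5}$$

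For (i), regard $\sqrt f$ as a function on the grid modulo $Lh=4n$. Since $4n>3n+1$, this does not change $H_\delta f$. Parseval's identity gives $H_\delta f=\sum_j\alpha_j\psi_j(\delta)$, with coefficients $\alpha_j\ge0$ that do not depend on $\delta$. If $c(\delta,y)<1$, then (5) yields

$$H_\delta f\le\sigma(\delta,y)\,\mathbb E_{\mu_y}[H_{\delta'}f].$$

Now (4) and the arithmetic–geometric mean inequality prove (i). If $c(\delta,y)=1$, use $D_\delta f\le2|f|$.

For (ii), fix $\theta>0$ and let $U=\{\delta:\sigma(\delta,y)>\theta\}$. Suppose $\mu_y(U)>0$, and draw durations $\delta_1,\dots,\delta_\ell$ independently from $\mu_y$ conditioned on $U$. Choose $j_k$, as a function of $\delta_k$, so that $\psi_{j_k}(\delta_k)>\theta\kappa_{j_k}(y)$.

Since $2^\ell>L$, two different subsets of the draws have the same sum modulo $Lh$. So some $\delta_k$ is congruent to a signed sum of other draws. The function $\sqrt{\psi_j}$ is even, subadditive and $Lh$-periodic. Therefore, for some $k'\ne k$,

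$$\psi_{j_k}(\delta_{k'})>\psi_{j_k}(\delta_k)/\ell^2.$$

For fixed $k$ and $k'$, conditioning on $\delta_k$ and using (5) bounds the probability of this event by $(4\ell^2/\theta+\beta)/\mu_y(U)$. One of fewer than $\ell^2$ such events always occurs, so

$$\mu_y(\sigma>\theta)\le4\ell^4/\theta+\ell^2\beta.$$

Finally, since $\log(1/\eta)\le\ell$,

$$\mathbb E_{\mu_y}[c]=\int_0^1\mu_y(\eta\sigma>z)\,dz\le\eta+4\ell^4\eta\log(1/\eta)+\ell^2\beta\le\bar c.\qquad\square$$

Call a survey *good* if the conclusions of Lemma 6 hold. Consider a stage with $n\ge d$, started at time $0$ in a grid environment, and condition on a good survey. Then $\eta\le1/100$, and the clock stays in $[0,3n]$.

Let $Z_k$ consist of the clock and the vector $y_k$ at the start of round $k$, with $Z_{n+1}$ the final state. Extend $g$ by zero to negative times. Then $(Z_k)$ is a Markov chain on $h\mathbb Z\times\mathbb R^d$. Let $\Lambda$ be the product of counting measure and Lebesgue measure. Define $F$ as in Lemma 3 and write $F_y=F(\cdot,y)$, so that $\int|F_y|\,dy=n$.

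**Lemma 7** *In this setting the densities exist, $\mathbb E\|y_{n+1}\|_1\le2n^2$, and*

$$\mathcal E:=\int\mathbb E_{\delta\sim\mu_y}[H_\delta F_y]\,dy=O(d\ell).$$

**Proof.** We first bound $\Lambda P$. Let $P_1$ and $P_2$ be the kernels of single and double rounds, and let $\chi\ge0$ be a test function.

For a double round, fix the pairs $a,a'$, the outcomes $\omega,\omega'$ and the clock $\tau$. The probability $q_\varepsilon$ of each sign then does not depend on $y$. If $\Gamma_\varepsilon$ is the resulting move, Lemma 1(ii) gives

$$\sum_\varepsilon q_\varepsilon\int w_a(y)w_{a'}(y)\,\chi(\tau+\delta+\delta',\Gamma_\varepsilon y)\,dy=\int w_a(y)w_{a'}(y)\,\chi(\tau+\delta+\delta',y)\,dy.$$

Summing over $\tau$ removes the time shift. Average over the outcomes and sum over $a,a'$ with weights $p_ap_{a'}$. Since $\sum_ap_aw_a(y)=1$, we obtain $\Lambda P_2=\Lambda$, whatever the rewards are.

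For a single round, let $\Gamma_a$ be the move along $v_a$. It changes every $\kappa_j$ by a factor of at most $e^{10\eta}$, so $c(\delta,\Gamma_a^{-1}y)\le e^{10\eta}c(\delta,y)$. By Lemma 1(i),

$$\int w_a(y)c(\delta,y)\chi(\tau+\delta,\Gamma_ay)\,dy\le e^{10\eta}\int w_a(y)c(\delta,y)\chi(\tau+\delta,y)\,dy.$$

Adding the transitions without a move and summing as before gives

$$\Lambda P_1\le\big(1+\tfrac12(e^{10\eta}-1)\bar c\big)\Lambda\le(1+6\eta\bar c)\Lambda.$$

Thus $P=(P_1+P_2)/2$ satisfies $\Lambda P\le(1+\gamma)\Lambda$ with $\gamma=3\eta\bar c=27d\ell/n$. The initial state has density at most $1$, so all later densities exist.

Next, the pair in a trial satisfies $\mathbb E[1/w_a(y)\mid y]=\sum_ap_a=K$. By Lemma 1 and $\eta\le1/100$, we have $\mathbb E\|y_{k+1}-y_k\|_1\le K$. Hence $\mathbb E\|y_{n+1}\|_1\le d+nK\le2n^2$. Lemma 3 therefore applies with

$$\varphi(\tau,y)=\frac{\mathbb I(0\le\tau<4n)}{L\,(4n^2)^d}\,e^{-\|y\|_1/(2n^2)},\qquad B=\log L+d\log(4n^2)+1=O(d\ell).$$

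Because of single rounds without a move, $P((\tau,y),\cdot)$ dominates one quarter of the law of $(\tau+\delta,y)$ with $\delta\sim\mu_y$. The left side in Lemma 3 is thus at least $\mathcal E/4$, and the claim follows. □

## 4 Main result

**Theorem 8** *There is an absolute constant $C$ such that, in every environment of Section 2 and for every $T\ge1$, the algorithm satisfies*

$$R_T\le C\,m^{-3/2}\sqrt{K|\mathcal X|\,T}\;\log^3(2T/m).$$

*The same bound holds for $\max_u\int_0^T\lambda^u(s)\,ds-V_T$.*

**Remark 9** *The algorithm needs neither $T$ nor $m$. The durations may be deterministic, incommensurable, arbitrarily close to a lattice, or zero with positive probability. When $g$ does not depend on time, the benchmark in the second statement is $\lambda^*T$, where $\lambda^*$ is the optimal gain of György et al.*

**Proof.** Fix $u$. The main task is to show that a stage started at any fixed time satisfies

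$$\mathbb E[S^u]\le O\big(\ell^3\sqrt{dn}/m\big).\tag{6}$$

If $n<d$, the stage has at most $4\sqrt{dn}$ trials and (6) is immediate. Let $n\ge d$. By shifting $g$ and using Lemma 4, we may assume a start at time $0$ and a grid environment. Surveys that are not good contribute at most $3n\cdot32/n$. We therefore condition on a good survey and use the notation of Lemma 7.

For each $y$, let $\omega\sim\mu^u$ and $\omega'\sim\mu_y$ be independent, with durations $\delta$ and $\delta'$. Let $\langle\cdot\rangle$ denote expectation over these outcomes followed by integration in $y$. Put

$$\mathcal D=\langle D_\delta F_y\rangle,\qquad \mathcal D'=\langle D_{\delta'}F_y\rangle,\qquad \mathcal C=\langle c(\delta,y)|F_y|\rangle.$$

Lemma 6 gives

$$\mathcal D\le2\mathcal C+\mathcal E/\eta,\qquad \mathcal D'\le2\bar cn+\mathcal E/\eta.\tag{7}$$

*Step 1: the shortfall.* The first trials of all rounds have total expected shortfall

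$$Q=\Big\langle\int\big(\lambda^u(s)-g(s,\omega')\big)W_{\delta'}F_y(s)\,ds\Big\rangle.$$

A round has a second trial with probability $1/2$. The contribution of these trials has the same form, with $W_{\delta'}F_y$ shifted by an independent duration of at most $1$. By (2), and allowing $n_0$ for the survey,

$$\mathbb E[S^u]\le n_0+\tfrac32Q+\tfrac12\mathcal D'.\tag{8}$$

*Step 2: the coordinates used by $u$ grow with $Q$.* Let $Y(y)=\sum_xy_{(x,u(x))}$. For $a=(x,i)$, put $\xi_a=\mathbb I(i=u(x))/w_a(y)$. Weighting a trial by $\xi_a$ changes its outcome distribution from $\mu_y$ to $\mu^u$. In particular, $\mathbb E[\xi_a\mid y]=1$.

By Lemma 1(i), a move in a single round increases $Y$ by at least $10\eta e^{-10\eta}\xi_a\ge8\eta\xi_a$. A round is single with probability $1/2$, and then moves with probability $c/2$. So single rounds increase $Y$ by at least $2\eta\mathcal C$ in total expectation.

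By Lemma 1(ii), a double round changes $Y$ by $\eta\varepsilon(\xi_a-\xi_{a'})$, up to an error of at most

$$(\xi_a+\xi_{a'})\int_0^\eta(e^{2z}-1)\,dz\le2\eta^2(\xi_a+\xi_{a'}).$$

These errors total at most $2\eta^2n$ in expectation. Including the probability $1/2$ of a double round, the main term has conditional expectation, at state $(\tau,y)$,

$$\frac\eta2\,\mathbb E\big[\delta'r(\tau,\omega)+\delta'r(\tau+\delta',\omega)-\delta\,r(\tau,\omega')-\delta\,r(\tau+\delta,\omega')\big].\tag{9}$$

To sum over rounds, integrate (9) against $F$ and use

$$\sum_\tau F_y(\tau)\,r(\tau+z,\omega)=\int g(s,\omega)W_\delta F_y(s-z)\,ds,$$

together with the same identity for $\omega'$. By (2), removing the two shifts in (9) costs at most $\frac\eta2(\mathcal D+\mathcal D')$. What remains is

$$\eta\Big\langle\int\big(g(s,\omega)\,\delta'W_\delta F_y(s)-g(s,\omega')\,\delta W_{\delta'}F_y(s)\big)\,ds\Big\rangle.$$

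By (3), replacing $\delta'W_\delta F_y$ with $\delta W_{\delta'}F_y$ costs at most another $\frac\eta2(\mathcal D+\mathcal D')$. By (1), the resulting expression is exactly $\eta\delta^uQ$. Hence

$$\mathbb E[Y(y_{n+1})-Y(y_1)]\ge\eta\big(\delta^uQ-\mathcal D-\mathcal D'+2\mathcal C\big)-2\eta^2n.\tag{10}$$

*Step 3: these coordinates cannot grow much.* For every $y$,

$$Y(y)\le\sum_x\nu_x(y)=\Phi(y)+\sum_a\log\frac1{w_a(y)}.$$

Initially $Y(y_1)\ge0$ and $\Phi(y_1)\le(K+1)|\mathcal X|\le2d$. Double rounds preserve $\Phi$. A move in a single round adds $10\eta$ to it, and such a move has probability at most $\bar c/4$ in each round. Lemmas 1 and 7 and Jensen's inequality give

$$\mathbb E[Y(y_{n+1})-Y(y_1)]\le2d+\tfrac52\eta\bar cn+d\log(K+4n^2)=O(d\ell).$$

Combine this with (7) and (10). The terms in $\mathcal C$ cancel, leaving

$$\delta^uQ\le\frac{O(d\ell)+2\mathcal E}\eta+2\bar cn+2\eta n=O\big(\ell^3\sqrt{dn}\big).$$

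By (7), $\mathcal D'$ obeys the same bound. Since $\delta^u\ge m$, inequality (8) proves (6).

*Step 4: summing over stages.* Set $g(s,\cdot)=0$ for $s\ge T$. This changes no decision made before $T$, and so changes neither $V_T$ nor $V_T^u$. Let $N$ be the number of trials started before $T$. Their durations sum to at most $T+1$, and each has conditional mean at least $m$. Therefore

$$\mathbb E[N]\le\bar n:=(T+1)/m.$$

The shortfalls of all stages have total expectation $\int_0^T\lambda^u(s)\,ds-V_T$, and their absolute values sum to at most $T$. A stage starting at or after $T$ has zero shortfall. The stage with parameter $n$ starts before $T$ only if $N\ge n/2$, which has probability at most $2\bar n/n$. Applying (6) conditionally on the history before each stage gives

$$\int_0^T\lambda^u(s)\,ds-V_T\le\sum_{n=2,4,8,\dots}\min\Big\{1,\frac{2\bar n}n\Big\}\,O\Big(\frac{\sqrt{dn}\log^3n}m\Big)=O\Big(\frac{\sqrt{d\bar n}\log^3\bar n}m\Big).$$

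This is the second statement of the theorem. Now divide the trials of policy $u$ into blocks of lengths $2,4,8,\dots$. The same summation, with Lemma 5 in place of (6), gives

$$\Big|V_T^u-\int_0^T\lambda^u(s)\,ds\Big|=O\Big(\frac{\sqrt{\bar n\log\bar n}}m\Big).$$

The first statement follows. □

The lower bound is the standard argument of Auer *et al.* [2002]. It works for every choice of durations.

**Proposition 10** *Let $p$ be uniform, and fix any duration distributions on $[0,1]$ with means at least $m$. For every algorithm and every $T\ge d$, some environment with these distributions has $R_T\ge m\sqrt{d\lfloor T\rfloor}/32$.*

**Proof.** Put $k=\lfloor T\rfloor$ and $\Delta=\frac18\sqrt{d/k}$, and draw a policy $u^*$ uniformly at random. Let each outcome carry a bit, independent of its duration, with mean $\frac12+\Delta\,\mathbb I(i=u^*(x))$. Let $g$ equal this bit.

Fix $x$ and the values of $u^*$ elsewhere. Let $\mathbb P_i$ be the law of the first $k$ trials when $u^*(x)=i$, and let $\mathbb P_0$ be their law when no option is favored at $x$. If $N_i$ counts the uses of $(x,i)$, then

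$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le4\Delta^2\,\mathbb E_0N_i,\qquad \sum_i\mathbb E_0N_i=k/|\mathcal X|.$$

By Pinsker's and Jensen's inequalities, for $t\le k$,

$$\frac1K\sum_i\mathbb P_i(I_t=i\mid x_t=x)\le\frac1K+\Delta\sqrt{2k/d}\le\frac34.$$

The regret against $u^*$ is $\Delta$ times the expected time in $[0,T]$ spent on other options. The first $k$ trials end by time $T$, so its average over $u^*$ is at least $\Delta mk/4$. □

Theorem 8 uses three features of the model: rewards accrue over time, the side information is independent from trial to trial, and the duration distributions are fixed. None can simply be dropped.

**Proposition 11** *Each of the following changes makes the minimax regret linear in $T$, already with $K=2$, $|\mathcal X|\le2$ and durations in $[\frac12,1]$.*

*(a) The rate is frozen at the start of a trial, so that $r(\tau,\omega)=\delta(\omega)g(\tau,\omega)$.*

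*(b) The adversary chooses the side information as a function of the clock.*

*(c) The adversary may let the durations depend on the clock.*

*(d) The side information alternates deterministically between two values.*

**Proof.** In each case we give two environments, indexed by $J\in\{1,2\}$, and compare with the policy that always selects $J$. In (a)–(c) the first decision has the same law in both environments. We take a $J$ that this decision misses with probability at least $1/2$.

For (a) and (b), let the options last $\delta_{(1)}=1$ and $\delta_{(2)}=1/\sqrt2$. In (a), put $g(s,\cdot)=\mathbb I(s\in\delta_{(J)}\mathbb Z)$. In (b), let a trial starting at $\tau$ have side information $x=\mathbb I(\tau\in\delta_{(J)}\mathbb Z)$ and pay at rate $x$. Policy $J$ earns at rate $1$. After one use of the other option, no later trial starts in $\delta_{(J)}\mathbb Z$. The regret is at least $T/2-O(1)$.

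For (c), let $x$ be a fair bit and let the rate be $x$. At time $0$, option $J$ lasts $1/2$ and the other option lasts $3/4$. Later trials last $(1+x)/2$ if they start in $\frac12\mathbb Z$, and $(2-x)/2$ otherwise. The first decision fixes the long-run rate at $2/3$ or $1/3$, so the regret is at least $T/6-O(1)$.

For (d), it suffices to take $T$ an even integer. Let the side information be $0,1,0,1,\dots$. Every trial lasts $1/2$, except that option 2 at $x=0$ lasts $\frac12+\frac1{4T}$. The $k$-th trial with $x=1$ then occupies $[k-\frac12+o_k,\ k+o_k)$, where $0\le o_k\le k/(4T)$. The two constant policies have offsets $o_k^1=0$ and $o_k^2=k/(4T)$.

Environment $J$ pays rate $1$ to trials with $x=1$ during those intervals of policy $J$ for which $T/2<k<T$. It pays nothing otherwise. On the $k$-th interval, the decision maker loses $|o_k-o_k^J|$, and this quantity is nondecreasing in $k$. No reward is seen before $o_{T/2}$ is determined, so its law does not depend on $J$. Its distances from $o^1_{T/2}$ and $o^2_{T/2}$ sum to $1/8$. For some $J$, the regret is therefore at least $(T/2-1)/16$. □

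## 5 Conclusions and further work

With adversarial reward rates, the continuous time associative bandit problem has minimax regret $\tilde\Theta(\sqrt{K|\mathcal X|T})$ whenever durations are bounded and their means are bounded away from zero. The arithmetic of the durations has no effect on this rate, even though the decision maker may never share a decision time with its competitor. A learner whose updates nearly preserve volume acts at times that are nearly invariant under its own durations, and this is enough to compare options fairly.

György *et al.* also suggested extending their results to semi-Markov models with a state that is recurrent under every policy. Proposition 11(d) is such a model. With non-stochastic rewards, that extension therefore admits no sublinear bound that is uniform over the durations.

Several questions remain. Our upper and lower bounds differ in their dependence on $m$, and we have not treated unbounded durations. The entropy bound grows with the number of weights, so our proof does not give regret $\tilde O(\sqrt{KT\log|\Pi|})$ against an arbitrary policy class $\Pi$. Whether that rate is attainable is open.

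## References

[Auer *et al.*, 2002] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

[Badanidiyuru *et al.*, 2014] A. Badanidiyuru, J. Langford, and A. Slivkins. Resourceful contextual bandits. In *COLT*, 2014.

[Benjamini *et al.*, 2015] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

[Boursier *et al.*, 2021] E. Boursier, T. Garrec, V. Perchet, and M. Scarsini. Making the most of your day: online learning for optimal allocation of time. In *NeurIPS*, 2021.

[Cayci *et al.*, 2019] S. Cayci, A. Eryilmaz, and R. Srikant. Learning to control renewal processes with bandit feedback. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 3, 2019.

[Dai *et al.*, 2022] Y. Dai, H. Luo, and L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. In *NeurIPS*, 2022.

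[Dekel *et al.*, 2014] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

[Foster *et al.*, 2016] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: robustness of fast convergence. In *NIPS*, 2016.

[Guo *et al.*, 1988] M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Communications in Mathematical Physics*, 118:31–59, 1988.

[György *et al.*, 2007] A. György, L. Kocsis, I. Szabó, and Cs. Szepesvári. Continuous time associative bandit problems. In *IJCAI*, 2007.

[Karampatziakis and Langford, 2011] N. Karampatziakis and J. Langford. Online importance weight aware updates. In *UAI*, 2011.

[Maalouf *et al.*, 2022] A. Maalouf, M. Tukan, E. Price, D. Kane, and D. Feldman. Coresets for data discretization and sine wave fitting. In *AISTATS*, 2022.

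[Mannor and Shimkin, 2008] S. Mannor and N. Shimkin. Regret minimization in repeated matrix games with variable stage duration. *Games and Economic Behavior*, 63:227–258, 2008.

[Mertikopoulos *et al.*, 2018] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. In *SODA*, 2018.

[Neely, 2021] M. J. Neely. Fast learning for renewal optimization in online task scheduling. *Journal of Machine Learning Research*, 22, 2021.

[Neu *et al.*, 2014] G. Neu, A. György, Cs. Szepesvári, and A. Antos. Online Markov decision processes under bandit feedback. *IEEE Transactions on Automatic Control*, 59, 2014.

[Ying, 2024] L. Ying. A note on continuous-time online learning. arXiv:2405.10399, 2024.
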